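# Second-Order Induction: Generic Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding the similarity function that best fits a database is NP-hard, and this has been offered as a reason why rational agents with the same data may disagree. We ask whether the difficulty is typical. Suppose that the probability of an event depends on at most $k$ of $m$ binary variables, that these probabilities are slightly perturbed at random, and that the cost of using a variable is small. Then, however the variables are related to each other, a nearly optimal similarity function can be found with high probability, in time linear in $m$ and polynomial in the number $n$ of observations. For fixed $k$ it suffices that $n$ be polylogarithmic in $m$. For $k$ up to $(\log m)^{1/3}$, polynomial $n$ suffices. If each variable is also partly unpredictable from its predecessors, $k$ may be a small multiple of $\log n$, and the optimal function is unique and is found exactly.

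Keywords: Empirical Similarity, Belief Formation, Smoothed Complexity.

## 1 Introduction

When can the difficulty of thinking explain disagreement? Two people may know the same facts and still make different predictions, because one of them has noticed which facts matter and the other has not. If noticing requires a prohibitive computation, neither can be called irrational. It is therefore important to know whether prohibitive computations are the rule or the exception.

Argenziano and Gilboa (2018) give this question a precise form. Their agents estimate the probability of an event by its frequency in similar past cases, and they use the data to learn which variables should determine similarity. With few variables and many cases, agents agree. With many variables, the best similarity function need not be unique, and finding it is NP-hard. These results suggest that an abundance of variables is by itself a source of disagreement.

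The hardness result, however, concerns the worst case. We keep the worst case for the predictors, which may be correlated, redundant, or designed to mislead. We assume that the outcome depends on an unknown set of at most $k$ of the $m$ predictors, and that its conditional probabilities are not finely tuned. That is, once the predictors are fixed, these probabilities are drawn from an arbitrary small cube.

Our main result, Theorem 1, is that the search over roughly $m^k$ sets of variables can then be avoided. When the cost per variable is small, a nearly optimal similarity function can be found in $m\,n^{O(1)}$ operations, with an exponent that does not depend on $k$. For fixed accuracy, confidence, cost and perturbation size, it suffices that the number of cases $n$ be $(2^k\log m)^{O(k^2)}$. Thus variables may vastly outnumber cases. For fixed $k$, the required computation is within logarithmic factors of the time it takes to read one case.

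Theorem 2 concerns the process that Argenziano and Gilboa use to establish non-uniqueness, in which each new variable is partly unpredictable from the earlier ones. There $k$ may be a small multiple of $\log n$, and $m$ may be far larger than any power of $n$. For a suitable range of small costs, the optimal similarity function is unique and can be computed exactly. Theorem 3 extends the computation of accurate beliefs, though not of optimal weights, to continuous variables.

Consider a lender who can construct millions of interrelated attributes from transaction records, and suppose that default depends on a handful of them. Our results suggest that, given enough loans, the size of the search space is not a sufficient explanation of disagreement among lenders. By contrast, the results say nothing about a historian with twenty cases, or about an outcome that depends on everything.

We review earlier work next. Section 2 treats the binary model, Section 3 the continuous one, and Section 4 the scope of the results. All proofs are in the Appendix.

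### 1.1 Related Literature

Empirical similarity was introduced by Gilboa, Lieberman, and Schmeidler (2006). Aragones et al. (2005) made the argument from complexity to disagreement in the context of linear regression.

In computer science, a function of $k$ out of $m$ variables is called a *junta*. Even for uniformly distributed predictors, the known worst-case learning algorithms take time $m^{\Omega(k)}$ (Mossel, O'Donnell, and Servedio, 2004, Valiant, 2015). For arbitrary distributions, Vardi (2026) rules out polynomial time for $k=(\log m)^a$, with $a\in(0,1]$ rational, under a strong hardness assumption for the Learning With Errors problem. Corollary 1 below gives polynomial time for $a\le 1/3$ when the outcome probabilities are generic.

Our notion of genericity follows the smoothed analysis of Spielman and Teng (2004). Existing smoothed results on juntas perturb the distribution of the predictors and require it to have structure. Kalai and Teng (2008) and Kalai, Samorodnitsky, and Teng (2009) assume independent predictors, and Chandrasekaran and Klivans (2025) assume a Markov random field. Random or generic targets are studied by Jackson and Servedio (2005), Kocaoglu et al. (2014), and Abbe, Boix-Adserà, and Misiakiewicz (2022), all with uniformly distributed predictors. We know of no published result that removes $k$ from the exponent of $m$ for arbitrary predictors.

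The proofs borrow several ideas. Building interactions one variable at a time is common to several of these papers. Our convex program is a smooth version of the dual of the group lasso. The link between the derivative of a lasso fit and the span of the selected variables appears in Tibshirani and Taylor (2012). Lemma 1(b) adapts the analysis of random pivoting by Chen et al. (2025). Randomizing a selection so that it reveals little is the approach of Dwork et al. (2015), and our integration by parts is the one behind the van Trees inequality (Gill and Levit, 1995). The final greedy step follows Haussler (1988). The new ingredient is Proposition 1.

## 2 A Binary Model

### 2.1 Empirical Similarity

We use the model of Argenziano and Gilboa. The variables are indexed by $M=\{1,\dots,m\}$, with $m\ge3$. A database consists of a matrix $x\in\{0,1\}^{n\times m}$, with rows $x_i$ and columns $x^j$, and outcomes $y\in\{0,1\}^n$. On $\mathbb R^n$ we use the inner product $\langle v,w\rangle=\frac1n\sum_i v_iw_i$ and its norm. Products of vectors are taken coordinatewise.

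A set $S\subseteq M$ defines a similarity function under which two cases are similar if they agree on all the variables in $S$. Its equivalence classes are the *$S$-bins*. The prediction for a new case $x_p$, denoted $\bar y^S(x_p)$, is the average outcome among similar cases. The leave-one-out prediction $\bar y_i^S$ is the average outcome among the *other* cases in the bin of $i$. Empty averages equal $1/2$. Writing $\bar y^S=(\bar y_i^S)_{i\le n}$, and given a cost $c>0$ per variable, let
$$MSE(S)=\|\bar y^S-y\|^2,\qquad AMSE(S)=MSE(S)+c|S|.$$
A minimizer of the $AMSE$ over all subsets of $M$ is an *empirical similarity*. A set is *$\varepsilon$-optimal* if its $AMSE$ is within $\varepsilon$ of the minimum.

### 2.2 Generic Outcomes

**Definition 1** *Outcomes are $(k,\sigma)$-generic if they are generated as follows. Fix $x$, a nonempty set $J\subseteq M$ with $|J|\le k$, and an axis-parallel cube of side $\sigma$ in $[0,1]^{\{0,1\}^J}$. Draw $\theta=(\theta_z)_{z\in\{0,1\}^J}$ uniformly from the cube. Given $\theta$, the $y_i$ are independent, and $y_i=1$ with probability $f_i=\theta_{x_i^J}$.*

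The agent knows $k$ and $\sigma$, but neither $J$ nor the cube. When $x$ is random, it is independent of $\theta$. If a procedure fails with probability at most $\delta$ in this model, then it fails with probability at most $\sqrt\delta$ at every $\theta$ outside a fraction $\sqrt\delta$ of the cube.

**Example 1** Let the predictors be independent fair coins, and let $\theta_z$ be $1/4$ or $3/4$ according to the parity of $z$. No proper subset of $J$ carries information about the outcome, so the agent has nothing to guide her search. A perturbation of $\theta$ gives each relevant variable a small correlation with the outcome, and she can then find $J$ by ranking the variables.

Now add many noisy proxies for functions of $x^J$. They may all be better correlated with the outcome than the relevant variables are. The database may even contain different proxies tailored to each $\theta$ in a fine grid. Moreover, the variables the agent selects first depend on $\theta$, so we cannot assume that $\theta$ is generic relative to them. These are the obstacles that the next subsection addresses.

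### 2.3 Screening

We do not ask the agent to recognize a relevant variable at once. We ask only that she retain a few candidates whose linear span nearly contains it.

**Definition 2** *A screening step takes a vector $b$, subspaces $W_1,\dots,W_N$ of $\mathbb R^n$ with orthogonal projections $P_j$, and a number $\lambda\in(0,1]$. Let $r(b)$ minimize*
$$F_b(r)=\tfrac12\|b-r\|^2+\Phi(r),\qquad \Phi(r)=\frac1N\sum_{j\le N}\cosh\frac{\|P_jr\|}{\lambda}.$$
*Each index $j$ is retained independently, with probability $1-e^{-\rho_j}$, where*
$$\rho_j=\frac1{N\lambda^2}\cosh\frac{\|P_jr(b)\|}{\lambda}.$$
*The output is the sum $V$ of the retained subspaces.*

The vector $r(b)$ is the part of $b$ left unexplained when all candidates compete. A candidate is retained with a probability that rises steeply with its correlation with this residual. If $\|b\|\le1$, the expected number retained is at most $3/(2\lambda^2)$, whatever $N$ is.

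A *search* is a sequence of screening steps $t=1,\dots,R$, with outputs $V_t$. The subspaces offered at a step may depend on $x$ and on the indices retained earlier, and on nothing else. Its parameters are $\Lambda_0\ge1$, tolerances $\alpha_t\in(0,1]$, and a number $\ell$ such that $\ell\ge\ln(3N)$ at every step. They determine
$$\lambda_t=\frac{\alpha_t}{2\ell\Lambda_{t-1}},\qquad \Lambda_t=\Lambda_{t-1}+\frac1{2\lambda_t}=\Lambda_{t-1}\Big(1+\frac{\ell}{\alpha_t}\Big).\tag{1}$$
The *actual* search uses $b=y$. The *ideal* search uses $b=f$, the vector of true means.

For the next result, $f$ may be any affine function of $\theta$ with $\|f\|\le1$, where $\theta$ is uniform on a cube of side $\sigma$. Call a vector $v$ *free* if $\|v\|\le1$ and $v$ is the derivative of $f$ along some direction $u$ with $2\sum_z|u_z|\le\sigma\Lambda_0$.

**Proposition 1** *In the ideal search, for every free $v$, every step $t$, and every event $\mathcal E$ determined by the indices retained before $t$,*
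$$E\big[\mathbf 1_{\mathcal E}\operatorname{dist}(v,V_t)^2\big]\le E\big[\mathbf 1_{\mathcal E}\min_j\operatorname{dist}(v,W_j)^2\big]+\alpha_t .$$

In words, the few retained subspaces together approximate $v$ almost as well as the best one offered, although the agent does not know $v$. The reason is that the residual is nearly orthogonal to every candidate, for every $\theta$. Hence, as $f$ moves along a direction close to some candidate, the fitted part must move with it. It can do so only if the candidates in use nearly span that direction.

Let $\chi^j=2x^j-1$ and $\chi_A=\prod_{j\in A}\chi^j$. Under Definition 1, the derivative of $f$ along $u_z=\prod_{j\in A}(2z^j-1)$ is $\chi_A$. Thus every interaction $\chi_A$ with $A\subseteq J$ is free when $\Lambda_0=2^{k+1}/\sigma$.

### 2.4 Complexity

In each statement below, $C$ is a sufficiently large absolute constant, and $\varepsilon,\delta\in(0,1/2)$. An *operation* is an arithmetic operation or comparison on real numbers, an evaluation of an elementary function, or a toss of a biased coin.

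**Theorem 1** *Let $T=\lceil k\ln(2^{4k+9}/\varepsilon^2)\rceil$ and $0<c\le\varepsilon/(4T)$. Assume that outcomes are $(k,\sigma)$-generic and that*
$$n\ge\Big(\frac{2^k\ln m}{c\,\delta\,\sigma}\Big)^{Ck^2}.\tag{2}$$
*There is a randomized algorithm that uses at most $m\,n^C$ operations and returns a set $\hat J$ of at most $T$ variables such that, for every matrix $x$, with probability at least $1-\delta$:*

*(i) $\hat J$ is $\varepsilon$-optimal;*

*(ii) every $\varepsilon$-optimal set $S$ satisfies $\|\bar y^S-f\|^2\le2\varepsilon$.*

The algorithm begins with the constant vectors. At each of $k$ steps it multiplies its current space by each variable in turn, and screens the resulting $m$ spaces. The final space nearly contains all the interactions of the relevant variables, so projecting $y$ on it estimates $f$. This estimate reveals which pairs of cases belong together, and a greedy step expresses that relation by a set of variables.

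The conclusion carries over to new cases.

**Corollary 1** *Assume that outcomes are $(k,\sigma)$-generic and that the rows of $x$ are i.i.d. from an arbitrary distribution. With $n=(2^k\ln m/(\varepsilon\delta\sigma))^{O(k^2)}$ cases and $m\,n^{C}$ operations, the algorithm finds, with probability at least $1-\delta$, a set $\hat J$ such that*
$$E_{x_p}\big(\bar y^{\hat J}(x_p)-\theta_{x_p^J}\big)^2\le4\varepsilon,$$
*where $x_p$ is a new draw from that distribution. For fixed $\varepsilon,\delta,\sigma$, the number of operations is $m(\ln m)^{O(k^2)}$ for every fixed $k$, and is polynomial in $m$ for $k\le(\ln m)^{1/3}$.*

### 2.5 Uniqueness

With arbitrary predictors we cannot expect uniqueness, since two variables may be identical. Suppose instead that $x$ is random, and call variable $j$ *$\eta$-novel* if, for all $i$,
$$P\big(x_i^j=1\,\big|\,x^1,\dots,x^{j-1},\,x_1^j,\dots,x_{i-1}^j\big)\in[\eta,1-\eta].$$
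The process in Proposition 3 of Argenziano and Gilboa has this property for all $j$. They show that the empirical similarity is then typically not unique if $m\to\infty$ with $n$ fixed. (In computer science, such processes are associated with Santha and Vazirani, 1986.)

**Theorem 2** *Assume that outcomes are $(k,\sigma)$-generic, that the variables in $J$ are $\eta$-novel for a known $\eta\in(0,1/2]$, and that*
$$0<c\le\frac{\sigma^2\delta^2(\eta/8)^{2k}}{64k},\qquad n\ge c^{-C}\Big(\frac{k\ln m}{\delta}\Big)^{C\ln(2k)}.\tag{3}$$
*There is a randomized algorithm that uses at most $m\,n^C$ operations and returns a set $\hat J$ such that, with probability at least $1-\delta$:*

*(i) $AMSE(\hat J)\le AMSE(J)$ and $\|\bar y^{\hat J}-f\|^2\le(k+2)c$;*

*(ii) if all the variables are $\eta$-novel, then $J$ is the unique empirical similarity, and $\hat J=J$.*

Fix $\eta,\sigma,\delta$, and take $c$ at its upper bound. For a small $\gamma>0$ and large $n$, condition (3) allows
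$$k\le\gamma\ln n\qquad\text{and}\qquad \ln m\le n^{\gamma/\ln\ln n}.$$
The order of $k$ cannot be improved. With fair coins as predictors and $2^k$ much larger than $n$, most cases are alone in their $J$-bins.

## 3 A Continuous Model

Screening does not require binary variables. Let $x\in[-1,1]^{n\times m}$ be arbitrary, let $|J|\le k$, and let $\mathcal B$ be the set of monomials of degree at most $D\ge1$ in the columns $(x^j)_{j\in J}$. Let $\theta$ be uniform on $[0,\sigma]^{\mathcal B}$, with $\sigma\le1$. Given $\theta$, assume that the $y_i\in[0,1]$ are independent, with mean vector
$$f=f^0+\sum_{v\in\mathcal B}\theta_v v .$$
Here $f^0$ is any fixed vector that keeps $f$ in $[0,1]^n$. It may depend on all the variables, and on unrecorded ones.

**Theorem 3** *Let $B\ge1$ and $n\ge\big(B(k+1)^D\ln m/(\varepsilon\delta\sigma)\big)^{CD^2}$. There is a randomized algorithm that uses at most $m\,n^C$ operations and returns $h\in\mathbb R^n$ such that, with probability at least $1-\delta$,*
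$$\|h-f\|\le\|f^0-p\|+\varepsilon$$
*for every polynomial $p$ of degree at most $D$ in $x^J$ whose coefficients have absolute sum at most $B$.*

If $f^0$ is given by a fixed continuous function of $x^J$, the Weierstrass theorem makes the first term small for suitable $D$ and $B$. Thus the means of the observed cases can again be estimated from polylogarithmically many cases, in time nearly linear in $m$. The theorem does not produce optimal weights for an exponential similarity function.

## 4 Discussion

### 4.1 Robustness of the Results

Our proofs need $x$ to be fixed before $\theta$ is drawn. Angluin et al. (2010) prove lower bounds for learning random targets when the distribution of the predictors may depend on the target. The proofs also need $\theta$ to vary continuously, so they do not cover deterministic binary outcomes.

We have not optimized the exponents, and the bounds are not practical sample sizes. One substantive gap remains. For arbitrary predictors we obtain polynomial time up to $k=(\ln m)^{1/3}$, and we reach $k$ of order $\ln m$ only when the relevant variables are novel. We do not know whether novelty can be dropped in that range.

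### 4.2 Compatibility with Bayesianism

Take $\sigma=1$, and consider a Bayesian with any prior over nonempty sets $J$ of at most $k$ variables and independent uniform priors over the $\theta_z$. Her posterior mean of $f$ is a sum over roughly $m^k$ models. Because a posterior mean is an orthogonal projection, Theorem 1 implies that its expected squared distance from $\bar y^{\hat J}$ is at most $2\varepsilon+\delta$. Under the conditions of the theorem, second-order induction is therefore a feasible approximation to her beliefs.

### 4.3 Agreement

Under the same conditions, any two agents with $\varepsilon$-optimal similarity functions make in-sample predictions within mean squared distance $8\varepsilon$ of each other, even if they use different variables. An agent who falls short of this standard can attain it without an exhaustive search. We do not claim that people use our procedure. But an argument that they *cannot* find the regularity must appeal to more than the number of variables, such as too few cases, too many relevant variables, high costs of attention, or finely tuned probabilities.

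## 5 Appendix A: Proofs

Besides Hoeffding's lemma and inequality, we use three standard facts.

- (McDiarmid) If changing one of $n$ independent arguments changes a function by at most $\gamma$, the function deviates from its mean by $s$ or more with probability at most $2e^{-2s^2/(n\gamma^2)}$.
- (Chernoff) If each of $s$ trials succeeds with conditional probability at least $\eta$, there are fewer than $\eta s/2$ successes with probability at most $e^{-\eta s/8}$.
- Any $N$ affine functions on $\mathbb R^L$ have at most $(2N+1)^L$ sign patterns in $\{-,0,+\}^N$.

The symbol $\preceq$ denotes the positive semidefinite order.

**Lemma 1** *Consider a screening step with $\|b\|\le1$, and write $r=r(b)$.*

*(a) $\sum_j\rho_j\le3/(2\lambda^2)$, and $\|P_jr\|\le\lambda\ln(3N)$ for all $j$.*

*(b) The map $r(\cdot)$ is smooth, and its derivative $G$ satisfies $0\preceq G\preceq I$. For every $v$, $E\operatorname{dist}(v,V)^2\le\langle v,Gv\rangle$.*

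*(c) The derivative, with respect to $b$ along $v$, of the log-probability of the retained set has second moment at most $\|v\|^2/(4\lambda^2)$.*

*(d) If $\|P_je\|\le\Delta$ for all $j$, the laws of the retained set under $b$ and under $b+e$ are within total variation distance $18\sqrt\Delta/\lambda^4$.*

**Proof:** (a) Both claims follow from $\Phi(r)\le F_b(r)\le F_b(0)\le3/2$ and $\cosh s\ge e^s/2$.

(b) The function $\Phi$ is convex. It is smooth because $\cosh\sqrt s$ is a power series in $s$. The first-order condition $r+\nabla\Phi(r)=b$ gives $G=(I+H)^{-1}$, where $H$ is the Hessian of $\Phi$ at $r$.

Let $s_j=\|P_jr\|/\lambda$, and let $\Pi_j$ be the projection on the span of $P_jr$. Differentiation yields
$$H=\sum_j\rho_j\Big[\Pi_j+\frac{\tanh s_j}{s_j}(P_j-\Pi_j)\Big],$$
with the ratio read as $1$ at $s_j=0$. Hence
$$\sum_j\rho_j\Pi_j\preceq H\preceq\bar H\equiv\sum_j\rho_jP_j.\tag{4}$$

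Let index $j$ arrive according to a Poisson process of rate $\rho_j$, independently across $j$. The indices that arrive by time $1$ have the law of the retained set. Let $Q_s$ be the projection on the orthogonal complement of the subspaces that have arrived by time $s$, and let $\bar Q_s=EQ_s$. This matrix is invertible, because with positive probability nothing has arrived.

An arrival of $j$ subtracts from $Q_s$ the projection on $Q_sW_j$. That projection dominates $Q_sP_jQ_s$, which is a positive contraction with range in $Q_sW_j$. Therefore
$$\bar Q_s'\preceq-E[Q_s\bar HQ_s]\preceq-\bar Q_s\bar H\bar Q_s,$$
where the second inequality holds because $E[(Q_s-\bar Q_s)\bar H(Q_s-\bar Q_s)]\succeq0$. It follows that $(\bar Q_s^{-1})'\succeq\bar H$. Integrating from $\bar Q_0=I$ gives $\bar Q_1\preceq(I+\bar H)^{-1}\preceq G$, which proves the claim.

(c) Let dots denote derivatives along $v$, so that $\dot r=Gv$. We have $|\dot\rho_j|\le\rho_j\|\Pi_j\dot r\|/\lambda$. By independence, the second moment in question is
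$$\sum_j\frac{\dot\rho_j^2}{e^{\rho_j}-1}\le\sum_j\frac{\dot\rho_j^2}{\rho_j}\le\frac{\langle\dot r,H\dot r\rangle}{\lambda^2}\le\frac{\|v\|^2}{4\lambda^2}.$$
Here we used (4) and $H(I+H)^{-2}\preceq I/4$.

(d) We may assume that $18\sqrt\Delta\le\lambda^4$, so that $\gamma\equiv\Delta/\lambda\le1$. Shifting the argument of $\Phi$ by $\pm e$ multiplies its value by at most $\exp(\gamma)$. With $r'=r(b+e)$,
$$F_b(r'-e)\le \exp(\gamma)F_{b+e}(r')\le \exp(\gamma)F_{b+e}(r+e)\le \exp(2\gamma)F_b(r).$$
Since $F_b$ is $1$-strongly convex and $F_b(r)\le3/2$, we get $\|r'-e-r\|^2\le3(\exp(2\gamma)-1)\le20\gamma$.

Thus each $s_j$, and hence each $\ln\rho_j$, changes by at most $\gamma+\sqrt{20\gamma}/\lambda\le6\sqrt\Delta/\lambda^2\le1$. So $\rho_j$ changes by at most $12\rho_j\sqrt\Delta/\lambda^2$. The total variation distance is at most the sum of these changes, and (a) completes the proof. □

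**Proof of Proposition 1:**

Let $\omega$ be the history of retained indices before step $t$, and let $q(\omega|\theta)$ be its probability. There are finitely many histories, and $q$ is positive and smooth in $\theta$. Let $\varphi$ be the projection of $v$ on the nearest subspace offered at step $t$. It depends on $\omega$ but not on $\theta$, and $\|\varphi\|\le1$. By Lemma 1(b),
$$\begin{aligned}E[\operatorname{dist}(v,V_t)^2\,|\,\theta,\omega]&\le\langle v,Gv\rangle\\&=\langle v-\varphi,G(v-\varphi)\rangle+2\langle\varphi,Gv\rangle-\langle\varphi,G\varphi\rangle\\&\le\|v-\varphi\|^2+2\langle\varphi,Gv\rangle .\end{aligned}$$
It remains to show that $E[\mathbf 1_{\mathcal E}\langle\varphi,Gv\rangle]\le\alpha_t/2$.

Define $Z(\theta,\omega)=\mathbf 1_{\mathcal E}\langle\varphi,r(f(\theta))\rangle$. As $\varphi$ lies in an offered subspace, Lemma 1(a) gives $|Z|\le\lambda_t\ell$. If $u$ is the direction associated with $v$, then $\partial_uZ=\mathbf 1_{\mathcal E}\langle\varphi,Gv\rangle$. For every $\theta$,
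$$\sum_\omega q\,\partial_uZ=\partial_u\Big(\sum_\omega qZ\Big)-\sum_\omega qZ\,\partial_u\ln q .$$

We average over the cube. Integrating one coordinate at a time, the first term contributes at most $2\lambda_t\ell\sum_z|u_z|/\sigma\le\lambda_t\ell\Lambda_0$. In the second term, $\partial_u\ln q$ is a sum over the earlier steps. By Lemma 1(c), that term contributes at most $\lambda_t\ell\sum_{s<t}1/(2\lambda_s)$. By (1), the total is at most $\lambda_t\ell\Lambda_{t-1}=\alpha_t/2$. □

By (1), $1/\lambda_t\le2\Lambda_R$. Hence, given $\theta$ and the past, each step retains at most $6\Lambda_R^2$ indices in expectation. In the next two lemmas, the $y_i\in[0,1]$ are independent given $\theta$, with means $f_i$.

**Lemma 2** *Suppose that, at each step of the ideal search, the largest dimension offered has expectation at most $d$, where $d\ge1$. Suppose also that $\Lambda_R\le n$. The actual search can be implemented with $Nn^{O(1)}$ operations for a step that offers $N$ subspaces, so that the joint laws of $\theta$, $y$ and the retained indices in the two searches are within total variation distance*
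$$300\,R\,\Lambda_R^4\Big(\frac{d(\ell+\ln n)}{n}\Big)^{1/4}.$$

**Proof:** Given $\theta$, the ideal search is independent of $e=y-f$. For a unit vector $w$, Hoeffding's lemma gives $E\exp(s\langle w,e\rangle)\le\exp(s^2/(8n))$.

Choose an orthonormal basis of each subspace offered at a given step. These bases contain at most $Nn$ vectors, so the largest $|\langle w,e\rangle|$ among them has conditional expectation at most $\sqrt{\ln(2Nn)/(2n)}$. Thus $\Delta=\max_j\|P_je\|$ satisfies $E\Delta\le\sqrt{d(\ell+\ln n)/n}$.

Couple the two searches step by step for as long as their histories agree. Lemma 1(d) and Jensen's inequality give the stated bound, with $288$ in place of $300$.

It remains to compute $r(y)$. On the set $\{F_y\le F_y(0)\}$, the computation leading to (4) shows that the Hessian of $F_y$ lies between $I$ and $(1+3/(2\lambda^2))I$. Gradient descent from $0$ therefore comes within distance $\lambda^3/n^2$ of $r(y)$ in $n^{O(1)}$ iterations, each of which takes $Nn^{O(1)}$ operations. This error changes the $\rho_j$ by at most $3/n^2$ in total, which the remaining slack covers. □

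**Lemma 3** *Let $\xi^1,\dots,\xi^m\in[-1,1]^n$ be given. Let $\mathcal B$ be an unknown set of at most $K$ monomials in these vectors, of degree at most $D\le K$. Assume that $\mathcal B$ is closed under deleting a factor and that its members are free. Let $B\ge1$ and $\beta\in(0,1/2)$, and assume that*
$$n\ge\big(BK\Lambda_0\ln(3m)/(\beta\delta)\big)^{CD^2}.$$
*In $mn^{O(1)}$ operations one can compute $h$ such that, with probability at least $1-\delta$, $\|h-f\|\le\|f-p\|+\beta$ for all linear combinations $p$ of $\mathcal B$ whose coefficients have absolute sum at most $B$.*

**Proof:** Run a search with $R=D$, $\ell=\ln(3m)$ and $\alpha_t=\alpha\equiv\beta^2\delta/(16B^2KD)$. Let $U_0$ be the space of constant vectors. At step $t$, offer the $m$ subspaces $\xi^jU_{t-1}$, and set $U_t=U_{t-1}+V_t$. Store each space by a basis, which has at most $n$ vectors. Return $h=Py$, where $P$ is the projection on $U_D$.

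Consider first the ideal search. Multiplication by $\xi^j$ is a contraction, so
$$\operatorname{dist}(\xi^jv,\xi^jU_{t-1})\le\operatorname{dist}(v,U_{t-1}).$$
By Proposition 1 and induction, every $v\in\mathcal B$ of degree $t$ has $E\operatorname{dist}(v,U_t)^2\le t\alpha$. Markov's inequality then gives $B\max_{v\in\mathcal B}\operatorname{dist}(v,U_D)\le\beta/2$, except with probability $\delta/4$.

Next, $\Lambda_D\le\Lambda_0(2\ell/\alpha)^D$. Each step multiplies the dimension by at most one plus the number of retained indices. Hence
$$E\dim U_D\le d\equiv(7\Lambda_D^2)^D.$$
As $U_D$ is independent of $e=y-f$ given $\theta$, we have $E\|Pe\|^2\le d/(4n)$. So $\|Pe\|\le\beta/2$, except with probability $d/(n\beta^2)$. Outside these two exceptional events,
$$\|h-f\|\le\operatorname{dist}(f,U_D)+\|Pe\|\le\|f-p\|+\beta$$
for all the combinations $p$.

Both $d$ and $\Lambda_D$ are at most $(BK\Lambda_0\ln(3m)/(\beta\delta))^{O(D^2)}$. For large $C$ we therefore have $d/(n\beta^2)\le\delta/4$ and $\Lambda_D\le n$, and the bound in Lemma 2 is at most $\delta/2$. That lemma transfers the conclusion to the actual search. □

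We now return to the binary model. Fix $x$ and $\theta$. Let $a(S)$ be the squared distance from $f$ to the vectors that are constant on $S$-bins, and let
$$\Psi(S)=E\|\bar y^S-f\|^2,\qquad \nu=\frac1n\sum_if_i(1-f_i),\qquad\tau=3\sqrt{\frac{\ln(32m/\delta)}{2n}} .$$

**Lemma 4** *For all $S$, $a(S)\le\Psi(S)\le4a(S)+2^{|S|}/n$. With probability at least $1-\delta/4$, for all $S$,*
$$|MSE(S)-\nu-\Psi(S)|\le\tau(|S|+1),\tag{5}$$
*and, provided that $2\tau\le c$,*
$$AMSE(S)\ge\nu+\|\bar y^S-f\|^2-c.\tag{6}$$

**Proof:** Consider a bin with $s\ge2$ cases, on which $f$ has average $\bar f$. The bias of $\bar y_i^S$ is $\frac{s}{s-1}(\bar f-f_i)$, and the variances in the bin sum to at most $1/2$. A bin with one case contributes $0$ to $na(S)$ and at most $1/4$ to $n\Psi(S)$. This proves the first claim.

Since $\bar y_i^S$ is independent of $y_i$, $E\,MSE(S)=\nu+\Psi(S)$. Changing one outcome changes the other predictions by at most $1$ in total. It therefore changes each of $MSE(S)$ and $\|\bar y^S-f\|^2$ by at most $3/n$. By McDiarmid's inequality, both are within $\tau(|S|+1)$ of their means for all $S$, except with probability
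$$\sum_{s\ge0}4m^s\Big(\frac{\delta}{32m}\Big)^{s+1}\le\frac\delta4 .$$
This gives (5). It also gives (6), because $2\tau(|S|+1)\le c|S|+c$. □

In the proofs of Theorems 1 and 2, let $K=2^k$, $\Lambda_0=2K/\sigma$ and $g=\sigma\delta/(4K^2)$. Two given coordinates of $\theta$ are within $g$ of each other with probability at most $2g/\sigma$. So, except with probability $\delta/4$,
$$|\theta_z-\theta_{z'}|\ge g\quad\text{for all }z\ne z'.\tag{7}$$

**Proof of Theorem 1:**

Set $\zeta=(\varepsilon/(16K^2))^2$, so that $T=\lceil k\ln(2/\zeta)\rceil$. Set $\mu=\zeta/(16T)$ and $\beta=g\sqrt\mu/4$.

The vector $f$ is a combination of the $\chi_A$, $A\subseteq J$, with coefficients in $[-1,1]$. Apply Lemma 3 with $\xi^j=\chi^j$, $D=k$, $B=K$, and $\delta/4$ in place of $\delta$. Its hypothesis follows from (2), since $1/\beta\le(K/(c\delta\sigma))^{O(1)}$. Except with probability $3\delta/4$, we have $\|h-f\|\le\beta$, together with (5), (6) and (7). We argue on this event.

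We measure sets of ordered pairs of cases as fractions of $n^2$. Call a pair $(i,l)$ *close* if $|h_i-h_l|<g/2$. At most $\mu n$ cases have $|h_i-f_i|\ge g/4$. By (7), two of the remaining cases are close if and only if they share a $J$-bin. Hence these two relations differ on a fraction of at most $2\mu$.

A variable *separates* a pair if it takes different values in the two cases. Call it *admissible* if the close pairs it separates form a fraction of at most $2\mu$. Every variable in $J$ is admissible. The pairs within $J$-bins that an admissible variable separates form a fraction of at most $4\mu$.

Build $\hat J$ in $T$ rounds. In each round, add the admissible variable that separates the most pairs that are neither close nor already separated. If such pairs form a fraction $\phi>2\mu$, some variable in $J$ separates a fraction of at least $(\phi-2\mu)/k$. At the end, therefore, $\phi\le2\mu+e^{-T/k}\le2\mu+\zeta/2$. It follows that the relations "same $J$-bin" and "same $\hat J$-bin" differ on a fraction of at most
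$$4T\mu+4\mu+\zeta/2\le\zeta .$$

Consequently, every $J$-bin with at least $\sqrt\zeta\,n$ cases contains a case whose $\hat J$-bin differs from that $J$-bin in at most $\sqrt\zeta\,n$ cases. The indicator of a smaller $J$-bin is within squared distance $\sqrt\zeta$ of zero. So the indicator of every $J$-bin is within squared distance $\sqrt\zeta$ of a vector constant on $\hat J$-bins. By the triangle inequality,
$$a(\hat J)\le K^2\sqrt\zeta=\varepsilon/16 .$$

By (2), $2\tau\le c$ and $2^T/n\le\varepsilon/8$. Lemma 4 gives
$$AMSE(\hat J)\le\nu+4a(\hat J)+2^T/n+\tau(T+1)+cT\le\nu+7\varepsilon/8 .$$
Since $c\le\varepsilon/8$, (6) shows that every set has an $AMSE$ of at least $\nu-\varepsilon/8$. This proves (i). An $\varepsilon$-optimal set has an $AMSE$ of at most $\nu+15\varepsilon/8$, so (6) also proves (ii). The greedy stage takes $O(mn^2T)$ operations. □

**Proof of Corollary 1:**

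Apply the preceding proof with $c=\varepsilon/(4T)$. In a bin with $s$ cases, the bin average $\bar y^{\hat J}(x_i)$ differs from $\bar y_i^{\hat J}$ by at most $1/s$. Hence the in-sample mean squared distance between the function $\bar y^{\hat J}(\cdot)$ and $f$ is at most
$$\big(\sqrt{2\varepsilon}+\sqrt{2^T/n}\big)^2\le25\varepsilon/8 .$$

There are at most $(m+1)^T(n+1)^{2^T}$ functions of at most $T$ variables with values in $\{0,1/n,\dots,1\}$. Condition on $\theta$. By Hoeffding's inequality and (2), except with probability $\delta/4$, each of them has sample and population mean squared errors, relative to $\theta_{x^J}$, within $\varepsilon/2$ of each other. Rounding $\bar y^{\hat J}(\cdot)$ to such a function changes each error by at most $2/n$. This gives the bound $4\varepsilon$.

For the last assertion, note that $(2^k\ln m)^{O(k^2)}$ is polynomial in $m$ when $k^3\le\ln m$. □

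For Theorem 2, order the subsets of $M$ by saying that $A'$ *precedes* $A$ if the largest element of their symmetric difference belongs to $A$.

**Lemma 5** *(a) Let the variables in $J$ be $\eta$-novel, and let $L\ge1$ be an integer. Except with probability*
$$2^k\big((m+1)^{2k}(6n+1)\big)^L\exp\big(-(\eta/2)^kn/4\big),$$
*the following holds for all $A\subseteq J$. If $\psi$ is a linear combination of at most $L$ vectors $\chi_{A'}$, where each $A'$ precedes $A$ and has at most $2k$ elements, then $|\chi_A-\psi|\ge1$ in at least $(\eta/2)^{|A|}n$ cases.*

*(b) Let all the variables be $\eta$-novel. Except with probability $(2m+1)^{2k}\exp(-(\eta/2)^{2k}n/4)$, every assignment of values to $s\le2k$ variables occurs in at least $(\eta/2)^sn$ cases.*

**Proof:** (a) The claim is trivial for $A=\varnothing$, which has no predecessors. Otherwise let $j=\max A$ and $A_0=A\setminus\{j\}$. Condition on the columns before $j$, and suppose that the claim holds for $A_0$. This event depends only on those columns.

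A set that precedes $A$ either lies in $\{1,\dots,j-1\}$, or consists of $j$ and a set that precedes $A_0$. Hence $\chi_A-\psi=\chi^jp-q$, where $p$ and $q$ are determined by the earlier columns and are affine in the coefficients of $\psi$. By the claim for $A_0$, we have $|p_i|\ge1$ in at least $(\eta/2)^{|A_0|}n$ cases.

As the sets and the coefficients vary, the signs of $p_i-1$, $p_i+1$ and $q_i$, for $i\le n$, take at most $((m+1)^{2k}(6n+1))^L$ patterns. Fix one. It identifies the cases with $|p_i|\ge1$. For each of them it also specifies a value of $\chi_i^j$ for which $\chi_i^jp_iq_i\le0$, and hence $|\chi_i^jp_i-q_i|\ge1$.

By novelty and Chernoff's bound, at least a fraction $\eta/2$ of these cases take the specified value, except with probability $\exp(-(\eta/2)^kn/4)$. A union bound over patterns and over $A$ completes the induction.

(b) Apply Chernoff's bound to the last variable of the assignment, among the cases that match its earlier variables. Then use induction and a union bound over assignments. □

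**Proof of Theorem 2:**

Run a search with
$$R=\lceil\log_2k\rceil+1,\quad \ell=\ln3+2k\ln(m+1),\quad\kappa_t=(\eta/2)^{2^{t-1}},\quad\alpha_t=\frac{\delta\kappa_t}{128k}.$$
Step $t$ offers the lines spanned by $\chi_A$, for $A$ in a family $\mathcal C_t$. The family $\mathcal C_1$ consists of the singletons. After step $t$, go through $\mathcal C_t$ in the order defined above, and admit $A$ to a list $\mathcal L_t$ if

1. $\operatorname{dist}(\chi_A,V_t)^2\le\kappa_t/4$, and
2. the squared distance from $\chi_A$ to the span of the $\chi_{A'}$ already admitted to $\mathcal L_t$ is at least $\kappa_t$.

Let $\mathcal C_{t+1}=\{A\cup A':A,A'\in\mathcal L_t\}$. Return a member of $\mathcal L_R$ with the lowest $AMSE$, or $\varnothing$ if some list is empty.

All the sets involved have fewer than $2k$ elements, so $\ell\ge\ln(3N)$. Admitted vectors are linearly independent, so $|\mathcal L_t|\le n$ and $|\mathcal C_{t+1}|\le n^2$. With Lemma 2, this gives the bound on operations.

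We first bound the lists in the ideal search. Apply the Gram–Schmidt process to the admitted vectors, in order, obtaining orthonormal vectors $w_A$. By the two conditions,
$$\langle w_A,P_{V_t}\chi_A\rangle\ge\sqrt{\kappa_t}-\sqrt{\kappa_t}/2,$$
where $P_{V_t}$ is the projection on $V_t$. So $\|P_{V_t}w_A\|^2\ge\kappa_t/4$. Summing over $A$ gives $|\mathcal L_t|\le4\dim V_t/\kappa_t$. As $E\dim V_t\le6\Lambda_R^2$, except with probability $\delta/8$ all the lists have length at most
$$L\equiv\lceil192R\Lambda_R^2/(\delta\kappa_R)\rceil .$$

By (1),
$$\Lambda_R\le\Lambda_0(256k\ell/\delta)^R(2/\eta)^{4k}.$$
By the upper bound on $c$, each of $\Lambda_R$, $L$ and $(2/\eta)^k$ is at most a fixed power of $c^{-1}(k\ln m/\delta)^{\ln(2k)}$. For large $C$, (3) therefore implies that $\Lambda_R\le n$, that the bound in Lemma 2 (with $d=1$) is at most $\delta/8$, and that the exceptional probabilities in Lemma 5 sum to at most $\delta/8$. It also implies
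$$\tau(2k+3)+2^k/n<c.\tag{8}$$

Place the elements of $J$ at distinct leaves of a complete binary tree of depth $R-1$. A *block of level $t$* is the set of elements under a node of height $t-1$, when this set is nonempty. There are fewer than $4k$ nodes. A block of level $t$ has at most $2^{t-1}$ elements, and for $t>1$ it is the union of one or two blocks of the previous level.

Fix $x$ and a block $A$ of level $t$. Apply Proposition 1 with $v=\chi_A$ and $\mathcal E=\{A\in\mathcal C_t\}$. By Markov's inequality, the probability that $A$ is offered but fails condition 1 is at most $4\alpha_t/\kappa_t=\delta/(32k)$. Except with probability $\delta/8$, this happens to no block. By Lemma 5(a) and the bound $L$, every offered block also meets condition 2. By induction on the level, every block is admitted, and so $J\in\mathcal L_R$.

The four exceptional events so far concern the lengths of the lists, the matrix $x$, the blocks, and the passage to the actual search. Together they have probability at most $\delta/2$. Hence, with probability at least $1-\delta$, the actual search has $J\in\mathcal L_R$, and (5), (6), (7) and the applicable conclusions of Lemma 5 hold. On this event, Lemma 4 and (8) give
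$$AMSE(\hat J)\le AMSE(J)\le\nu+(k+1)c,$$
and (6) yields (i).

For (ii), take $S\ne J$. If $|S|>|J|$, Lemma 4 and (8) give
$$AMSE(S)-AMSE(J)\ge(c-\tau)(|S|-|J|)-\tau(2k+2)-2^k/n>0 .$$

If $|S|\le|J|$, choose $j\in J\setminus S$ and two assignments to $S\cup J$ that differ only at $j$. By Lemma 5(b), each occurs in at least $(\eta/2)^{2k}n$ cases. These cases all lie in one $S$-bin, and by (7) the values of $f$ under the two assignments differ by at least $g$. Hence
$$a(S)\ge(\eta/2)^{2k}\,\frac{g^2}2=\frac{\sigma^2\delta^2(\eta/8)^{2k}}{32}\ge2kc,$$
and
$$AMSE(S)-AMSE(J)\ge2kc-kc-\tau(2k+2)-2^k/n>0 .$$
Thus $J$ is the unique empirical similarity. Since it belongs to $\mathcal L_R$, the algorithm returns it. □

**Proof of Theorem 3:**

There are at most $K=(k+1)^D$ monomials in $\mathcal B$. Each is the derivative of $f$ along a coordinate of $\theta$, so each is free for $\Lambda_0=2/\sigma$. Apply Lemma 3 with $\xi^j=x^j$, $\beta=\varepsilon$, and $B+K$ in place of $B$. For $p$ as in the theorem, the coefficients of $p'=p+\sum_v\theta_vv$ have absolute sum at most $B+K$, and $f-p'=f^0-p$. □
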